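# Adaptive LASSO for Varying-Coefficient Partially Linear Models with Many Error-Prone Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many varying coefficients the oracle property can tolerate when the covariates in both parts of a varying-coefficient partially linear model carry additive errors. The error covariances are known or estimated from replicates. Suppose that the vector of $r$ coefficient functions has Hölder smoothness $a$ in the Euclidean norm, that the regression of the linear covariates on the other covariates has smoothness $b$, and that $a+b>1/2$. Put $r_n^*=n^{1-1/(2a+2b)}$. Under eigenvalue, moment and signal strength conditions, we construct an adaptive LASSO (ALASSO) that has the oracle property whenever $r=o(r_n^*)$. All $r$ functions may be non-zero. The linear part may contain $d=o(\sqrt n)$ covariates or, for sub-Gaussian data, $s=o(\sqrt n)$ active covariates among $d$ candidates with $s\log(ed)=o(r_n^*)$. A lower bound in a Gaussian submodel shows that no estimator attains the oracle limit uniformly unless $r=o(r_n^*)$.

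**Keywords:** Adaptive LASSO, Cross-Fitting, Measurement Errors, Minimax Lower Bound, Oracle Property, Stochastic Approximation

## 1 Introduction

We study the varying-coefficient partially linear measurement error (VCPLE) model

$$
\begin{cases}
Y=X^\top\beta+Z^\top\alpha(T)+\varepsilon,\\
W=X+U,\\
\zeta=Z+V.
\end{cases}\tag{1}
$$

The response $Y$ and the index $T\in[0,1]$ are observed. The covariates $X\in\mathbb R^d$ and $Z\in\mathbb R^r$ are seen only through $W$ and $\zeta$, whose errors $U$ and $V$ have mean zero and covariance matrices $\Sigma_u$ and $\Sigma_v$. The vector $\beta$ has $s$ non-zero entries, and $\alpha$ is a vector of $r$ unknown functions. We have $n$ independent and identically distributed observations, whose law may depend on $n$. An estimator has the oracle property (Fan and Li, 2001) if it finds the zeros of $\beta$ and estimates the other entries with the normal limit that would apply if the zeros were known. Here the benchmark is the limit given by the corrected profile score.

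Profile least squares for the error-free model was studied by Fan and Huang (2005). You and Chen (2006) corrected it for errors in $X$, following Liang *et al.* (1999), and Liang and Li (2009) and Zhao and Xue (2010) considered variable selection under such errors. Wang *et al.* (2013) allowed errors in both $X$ and $Z$. For fixed $d$ and $r$, twice differentiable $\alpha$ and Lipschitz conditional moments, their Theorem 1 asserts the oracle property of the ALASSO of Zou (2006). Errors in $Z$, however, require a further correction of the profile criterion, and without it that theorem fails in general (Section 4). Corrections of this kind are due to Feng and Xue (2014). Fan *et al.* (2016) and Fan *et al.* (2018) developed penalized versions, the former with diverging $d$. All results known to us for model (1) with an error-prone $Z$ keep $r$ fixed.

Work on high-dimensional measurement error models has concentrated on sparse linear coefficients. See Loh and Wainwright (2012), Datta and Zou (2017), Belloni *et al.* (2017) and, for screening in partially linear models, Li *et al.* (2026). A large nuisance component that is not sparse poses a different problem. Without measurement errors, series least squares tolerates $o(n)$ nuisance regressors, because the projection removes them exactly (Donald and Newey, 1994). With errors in $Z$, that projection cannot be computed. Its corrected substitute can have a bias of order at least $rK/n$ when each function is fitted on $K$ cells.

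The present paper removes this bias and finds the exact range of $r$. Let $a$ be the Hölder smoothness of $\alpha$, and $b$ that of the coefficients in the regression of $X$ on $Z$ given $T$. Both are measured in the Euclidean norm, and $a+b>1/2$. Define

$$
r_n^*=n^{1-1/(2a+2b)}.
$$

Theorem 1 gives the oracle property and consistent standard errors for $r=o(r_n^*)$. It assumes bounded eigenvalues, bounded conditional moments of an order above four, a minimum signal condition, and $d=o(\sqrt n)$. For sub-Gaussian data, the last condition may be replaced by $s=o(\sqrt n)$ and $s\log(ed)=o(r_n^*)$. Theorem 2 shows that $r=o(r_n^*)$ is necessary for any estimator to attain the oracle limit uniformly, even in a Gaussian model with $d=1$. There is no logarithmic gap between the two conditions.

The smoothness assumed by Wang *et al.* (2013) corresponds to $a=2$ and $b=1$, for which the exact condition is $r=o(n^{5/6})$. By comparison, bias-corrected least squares on piecewise polynomials can already fail when $r/\sqrt n\to\infty$.

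Our estimator uses the double cross-fitting of Newey and Robins (2018), which needs nuisance estimates with very small bias. One way to treat the bias caused by inverting a Gram matrix is higher-order correction (Liu *et al.*, 2026; Chang and Kuchibhotla, 2026). We instead avoid the inversion by running a Robbins and Monro (1951) recursion on successively finer partitions. Related ideas are the corrected gradients of Cesa-Bianchi *et al.* (2011), the growing sieve of Zhang and Simon (2022), and nested iteration in multigrid methods (Brandt, 1977). Our main technical step, Lemma 1, shows that the bias of this recursion is of the order of the approximation error alone. It needs only a large constant multiple of $r$ observations per cell.

Section 2 constructs the estimator. Section 3 states the main results and gives an algorithm. Section 4 examines the earlier estimators in an example, and Section 5 discusses limitations. The assumptions and proofs are in two appendices.

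## 2 Estimation method and the ALASSO penalty

Let $\beta_0$ be the true parameter, write $x^{\otimes2}=xx^\top$, and put

$$
\Gamma(t)=\mathrm E(ZZ^\top\mid T=t),\qquad \Pi(t)=\Gamma(t)^{-1}\mathrm E(ZX^\top\mid T=t),\qquad B=\mathrm E\{X-\Pi(T)^\top Z\}^{\otimes2}.
$$

Suppose first that $\Sigma_u$ and $\Sigma_v$ are known. The matrix

$$
M_i=\{(W_i^\top,Y_i,\zeta_i^\top)^\top\}^{\otimes2}-\operatorname{diag}(\Sigma_u,0,\Sigma_v)
$$

has the same conditional mean given $T_i$ as $\{(X_i^\top,Y_i,Z_i^\top)^\top\}^{\otimes 2}$.

If the covariances are unknown, suppose that we observe replicates $W_{ij}=X_i+U_{ij}$, $j\le J$, and $\zeta_{il}=Z_i+V_{il}$, $l\le L$, with $J,L\ge2$ fixed. In that case $W_i,\zeta_i,U_i,V_i$ denote averages over replicates. In every formula for subject $i$, the matrices $\Sigma_u$ and $\Sigma_v$ are then replaced by

$$
\frac{\sum_j(W_{ij}-W_i)^{\otimes2}}{J(J-1)}\qquad\text{and}\qquad\frac{\sum_l(\zeta_{il}-\zeta_i)^{\otimes2}}{L(L-1)}.\tag{2}
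$$

This leaves $\mathrm E(M_i\mid T_i)$ unchanged, so we treat the two cases together.

The regression coefficients of $(X^\top,Y)$ on $Z$ given $T=t$ form the $r\times(d+1)$ matrix $H(t)=(\Pi(t),\ \Pi(t)\beta_0+\alpha(t))$. Set

$$
\Lambda(t)=\begin{pmatrix}I_{d+1}\\-H(t)\end{pmatrix},\qquad N_i=\Lambda(T_i)^\top M_i\Lambda(T_i),\qquad Q=\mathrm EN_i .
$$

The first $d$ rows of $Q$ are $(B,\ B\beta_0)$, so an estimate of $Q$ provides a profile criterion for $\beta$.

Fix an integer $\ell\ge1$. Let $\mathcal S_k$ be the space of $\mathbb R^r$-valued functions that are polynomials of degree less than $\ell$ on each of the $2^k$ dyadic cells of $[0,1]$. Let $P_k(t,u)$ be the scalar kernel of the orthogonal projection of $L^2$ onto $\mathcal S_k$. It vanishes unless $t$ and $u$ lie in the same cell. On the cell with left endpoint $j2^{-k}$ it equals $2^k\sum_{p<\ell}\varphi_p(2^kt-j)\varphi_p(2^ku-j)$, where the $\varphi_p$ are the orthonormal Legendre polynomials on $[0,1]$.

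Split the sample into three equal folds, discarding at most two observations. Choose an integer $m$ and a constant $\tau>0$, and let $K=2^{k_n}$ be the largest power of two with $6mK\le n$. Within each fold, start from $\hat H=0$ and run stages $k=0,\dots,k_n$. Stage $k$ takes the next $n_k=m2^k$ observations and, for each in turn, performs the update

$$
\hat H(t)\leftarrow\hat H(t)+\frac{\tau}{n_k}P_k(t,T_i)\Big\{\zeta_i(W_i^\top,Y_i)-(\zeta_i\zeta_i^\top-\Sigma_v)\hat H(T_i)\Big\}.\tag{3}
$$

The update is affine in $\hat H$, and no observation is used twice. Hence $\mathrm E\hat H$ follows a deterministic recursion in which the measurement errors do not appear.

For an observation $i$, let $\Lambda'$ and $\Lambda''$ be the versions of $\Lambda$ computed from the two folds not containing $i$, taken in cyclic order. Define

$$
\hat N_i=\Lambda'(T_i)^\top M_i\Lambda''(T_i),\qquad \hat Q=\frac1{2n}\sum_{i=1}^n(\hat N_i+\hat N_i^\top),\tag{4}
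$$

and denote the first $d$ rows of $\hat Q$ by $(\hat B,\hat c)$. Given an initial estimator $\hat\beta^*$ and a constant $\gamma>0$, our ALASSO estimator is

$$
\hat\beta=\arg\min_\beta\Big\{n(\beta^\top\hat B\beta-2\hat c^\top\beta)+\lambda_n\sum_{j=1}^d\frac{|\beta_j|}{|\hat\beta_j^*|^\gamma}\Big\},\tag{5}
$$

where $\beta_j$ is held at zero if $\hat\beta_j^*=0$.

## 3 Main results and an algorithm

### 3.1 Oracle property and standard errors

Arrange the covariates so that the support of $\beta_0$ is $S=\{1,\dots,s\}$, with $s\ge1$, and let $\beta_{\min}=\min_{j\in S}|\beta_{j0}|$. Sets used as subscripts indicate sub-vectors and sub-matrices. The corrected profile score and its variance are

$$
\psi=\{W-\Pi(T)^\top\zeta\}\{\varepsilon-U^\top\beta_0-V^\top\alpha(T)\}+\Sigma_u\beta_0-\Pi(T)^\top\Sigma_v\alpha(T),\qquad F=\mathrm E\psi^{\otimes2}.
$$

We consider two cases, each with its own noise level $\rho_n$.

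- **Case I.** The conditional moments of some order above four are bounded, $d^2/n\to0$, and $\rho_n=\sqrt{d/n}$.
- **Case II.** The data are conditionally sub-Gaussian, $s^2/n\to0$, $s\log(ed)+\log n=o(m)$, and $\rho_n=\sqrt{\log(ed)/n}$.

In both cases we require $\beta_{\min}/\rho_n\to\infty$, $r=o(m)$ and $m=o(r_n^*)$. A suitable $m$ exists exactly when $r=o(r_n^*)$ in Case I, and when $r+s\log(ed)=o(r_n^*)$ in Case II.

In the spirit of Huang *et al.* (2008), we ask that the initial estimator satisfy, for some positive sequence $d_n$,

$$
\Pr\Big(\min_{j\in S}|\hat\beta_j^*|\ge\beta_{\min}/2\Big)\to1,\qquad d_n\max_{j\notin S}|\hat\beta_j^*|=O_P(1).\tag{6}
$$

In Case II, condition (6) also includes the requirement that $\hat\beta^*$ have $O_P(s)$ non-zero entries. Section 3.3 constructs such estimators without further assumptions on the model.

**Theorem 1.** *Let Assumptions 1–6 of Appendix A hold, with $\Sigma_u$ and $\Sigma_v$ either known or replaced by (2). Suppose that $\hat\beta^*$ satisfies (6) and that*

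$$
\frac{\lambda_n\sqrt s}{\sqrt n\,\beta_{\min}^{\gamma}}\to0,\qquad\frac{\lambda_nd_n^\gamma}{n\rho_n}\to\infty.\tag{7}
$$

*Then the following statements hold.*

*(a) Sparsity. With probability tending to one, (5) has a unique global minimizer, and $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$.*

*(b) Asymptotic normality. For any non-random unit vectors $v=v_n\in\mathbb R^s$,*

$$
\frac{\sqrt n\,v^\top(\hat\beta-\beta_0)_S}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \sigma_n^2=v^\top B_{SS}^{-1}F_{SS}B_{SS}^{-1}v .
$$

*(c) Standard errors. Let $\hat\psi_i$ consist of the first $d$ entries of $\hat N_i(-\hat\beta^\top,1)^\top$, and let $\hat F=n^{-1}\sum_i\hat\psi_i^{\otimes2}$. Then*

$$
v^\top\hat B_{SS}^{-1}\hat F_{SS}\hat B_{SS}^{-1}v\,/\,\sigma_n^2\xrightarrow{P}1 .
$$

By (a), the set $S$ in (c) may be replaced by the selected set. Since the law may change with $n$, the conclusions are uniform over families on which the assumptions hold uniformly.

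For a fixed law, (7) reduces to $\lambda_n/\sqrt n\to0$ and $\lambda_nd_n^\gamma/\sqrt n\to\infty$, which are the tuning conditions of Wang *et al.* (2013). When $V=0$, the variance in (b) is theirs. When $V\ne0$, the two terms of $\psi$ involving $\alpha$ are absent from their formula.

### 3.2 Necessity of the condition on $r$

Fix known constants $\sigma_u,\sigma_v\ge0$. Let $\mathcal G_n$ be the family of models (1) with $d=1$ and $X=Z^\top\pi(T)+e$, in which

$$
T\sim\text{Uniform}(0,1),\quad Z\sim N(0,I_r),\quad e\sim N(0,\sigma_e^2),\quad\varepsilon\sim N(0,\sigma^2),\quad U\sim N(0,\sigma_u^2),\quad V\sim N(0,\sigma_v^2I_r)
$$

are independent. The parameters satisfy $\beta,\sigma_e^2,\sigma^2\in[1/2,2]$, $\|\alpha\|_{(a)}\le1$ and $\|\pi\|_{(b)}\le1$, with the Hölder norms defined in Appendix A. This family satisfies Assumptions 1–4 with constants free of $n$ and $r$. Let $\Phi$ be the standard normal distribution function.

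**Theorem 2.** *Let $a,b>0$ and $a+b>1/2$. The following statements hold even if the $Z_i$ are also observed.*

*(i) If $r/r_n^*$ does not tend to zero, no sequence of estimators $\tilde\beta$ satisfies*

$$
\sup_{P\in\mathcal G_n}\sup_{z}\Big|P\big\{\sqrt n(\tilde\beta-\beta)\le z\sqrt F/B\big\}-\Phi(z)\Big|\to0.\tag{8}
$$

*(ii) If $r/r_n^*\to\infty$, then for every $z>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\sup_{P\in\mathcal G_n}P\big(\sqrt n|\tilde\beta-\beta|>z\big)\ge1/2 .
$$

Theorems 1 and 2 show that (8) is attainable if and only if $r=o(r_n^*)$. The threshold is the same for all fixed $\sigma_u$ and $\sigma_v$, including zero. Thus the measurement errors change the limiting variance but not the admissible order of $r$.

At the boundary $r\asymp r_n^*$ the $\sqrt n$ rate survives, although the oracle limit does not. For fixed $d$, take $m$ to be a large constant multiple of $r$. Lemma 2 and (15) below then show that $\hat B^{-1}\hat c$ is $\sqrt n$-consistent.

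### 3.3 The initial estimator and the solution path

In Case I, the unpenalized estimator $\hat B^{-1}\hat c$ can serve as $\hat\beta^*$. In Case II, $\hat B$ may be indefinite, and we use a variant of the forward-backward search of Zhang (2011).

If $\hat B_{AA}$ is positive definite, let $\hat\beta^A$ equal $\hat B_{AA}^{-1}\hat c_A$ on $A$ and zero elsewhere, and put $\mathcal R(A)=-\hat c^\top\hat\beta^A$. Otherwise put $\mathcal R(A)=\infty$. Set $\hat\beta^{\emptyset}=0$ and $\mathcal R(\emptyset)=0$, and choose $\mu_n\in(0,1)$.

**Steps of the algorithm:**

*Step 1.* Set $A=\emptyset$ and $\mu=2^p\mu_n$, where $p$ is the least integer that makes $\mu\ge1$.

*Step 2.* Add or delete one index at a time, as long as some such move lowers $\mathcal R(A)+\mu^2|A|$ by at least $\mu^2/2$.

*Step 3.* If $\mu>\mu_n$, halve $\mu$ and return to Step 2. Otherwise set $\hat\beta^*=\hat\beta^A$.

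*Step 4.* Solve (5) on the support of $\hat\beta^*$. The quadratic part is positive definite there, so the square-root transformation of Wang *et al.* (2013) and LARS (Efron *et al.*, 2004) give the whole path.

**Proposition 1.** *Let Assumptions 1–6 hold. In Case I, $\hat B^{-1}\hat c$ satisfies (6) with $d_n=1/\rho_n$. In either case, if $\rho_n=o(\mu_n)$ and $\mu_n=o(\beta_{\min})$, then with probability tending to one Steps 1–3 return $\hat\beta^S$ after $O(s\log n)$ moves. Their output satisfies (6) for every $d_n$.*

With the first choice, the penalty in (5) performs the selection. With the second, the search has already done so asymptotically, and only the first condition in (7) restricts $\lambda_n>0$.

## 4 A Gaussian example

Take $d=1$, $U=0$ and $\beta_0\ne0$. Let $T\sim\text{Uniform}(0,1)$, $Z,V\sim N(0,I_r)$ and $e,\varepsilon\sim N(0,1)$ be independent. Writing $Z^{(1)}$ for the first coordinate of $Z$, let

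$$
X=Z^{(1)}+e,\qquad Y=X\beta_0+Z^{(1)}+\varepsilon.\tag{9}
$$

All coefficient functions are constant, so there is no approximation error.

We consider two estimators. The first is the modified least-squares estimator $\hat\beta_{\rm MLS}$ in equation (2) of Wang *et al.* (2013). The second, $\hat\beta_{\rm BC}$, is the series analogue of the bias-corrected profile estimator of Feng and Xue (2014). It minimizes

$$
\sum_{i=1}^n\big[\{Y_i-W_i\beta-\zeta_i^\top g(T_i)\}^2-g(T_i)^\top\Sigma_vg(T_i)\big]
$$

over $\beta$ and over piecewise polynomials $g$ of degree less than $\ell$ on $K$ equal cells.

**Proposition 2.** *Consider model (9).*

*(i) If $r=1$, then under the kernel and bandwidth conditions of Wang et al. (2013), $\hat\beta_{\rm MLS}\to\beta_0+1/2$ in probability. Their ALASSO, with a consistent initial estimator and $\lambda_n=o(\sqrt n)$, has the same limit.*

*(ii) If $K(r+\log n)=o(n)$ and $rK/\sqrt n\to\infty$, then $\sqrt n(\hat\beta_{\rm BC}-\beta_0)\to-\infty$ in probability.*

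Part (i) is an instance of the bias addressed by Feng and Xue (2014) and Fan *et al.* (2018). Part (ii) shows that correcting the criterion is not enough when $r$ is large. For $a=2$ and $b=1$, the usual approximation bound $K^{-3}$ calls for at least of order $n^{1/6}$ cells. With that many cells, the failure occurs once $r/n^{1/3}\to\infty$, whereas Theorem 1 covers $r=o(n^{5/6})$.

## 5 Discussion

The sharpness established here concerns $r$. We do not claim that the restrictions on $s$ and $d$ are the weakest possible. Nor do we claim that the variance in Theorem 1 is the semiparametric efficiency bound, since weighting in $T$ or knowledge of the error distributions may reduce it.

The step constant $\tau$ must exceed a value determined by the eigenvalue bound in Assumption 1. The exponents $a$ and $b$ need not be known exactly. For example, in Case I the choice $m=\lceil r\log n\rceil$ works for all $a,b\le\ell$ such that $r\log n=o(r_n^*)$. Data-driven tuning and finite-sample performance remain to be studied.

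## A Proofs of Theorem 1 and Proposition 1

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $|x|_\infty$ is the largest absolute entry of a vector. For functions from $[0,1]$ to $\mathbb R^r$, write $\langle g,w\rangle=\int g^\top w\,dt$, $\|g\|_2^2=\langle g,g\rangle$ and $\|g\|_\infty=\sup_t\|g(t)\|$. With $p=\lceil a\rceil-1$, put

$$
\|g\|_{(a)}=\max_{0\le j\le p}\|g^{(j)}\|_\infty+\sup_{t\ne u}\frac{\|g^{(p)}(t)-g^{(p)}(u)\|}{|t-u|^{a-p}} .
$$

Let $\mathcal D$ be the vector that stacks $X$, $Z$, $\varepsilon$ and all measurement errors of one subject. The constants $\kappa\in(0,1)$, $C_0\ge1$ and $\iota,a,b>0$ below do not depend on $n$.

1. $T$ has a density $f$ with $\kappa\le f\le1/\kappa$ on $[0,1]$. The eigenvalues of $B$, and of $G(t)=f(t)\Gamma(t)$ for every $t$, lie in $[\kappa,1/\kappa]$. Those of $F_{SS}$ are at least $\kappa$.

2. Given $(X,Z,T)$, the disturbance and the measurement error vectors, including distinct replicates, have mean zero and are uncorrelated with one another. When the covariances are known, $\mathrm E(UU^\top\mid T)=\Sigma_u$ and $\mathrm E(VV^\top\mid T)=\Sigma_v$.

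3. $\mathrm E(|x^\top\mathcal D|^{4+\iota}\mid T)\le C_0$ for every unit vector $x$.

4. $\|\beta_0\|\le C_0$, $\|\alpha\|_{(a)}\le C_0$, and $\|\Pi x\|_{(b)}\le C_0$ for every unit vector $x$. Also $a+b>1/2$.

5. The constants $\ell$ and $\tau$ satisfy $\ell\ge\max(a,b)$ and $\ell e^{-\kappa\tau}\le2^{-\ell-1}$. Moreover, $r/m\to0$ and $m/r_n^*\to0$.

6. Case I or Case II of Section 3.1 holds, and $\beta_{\min}/\rho_n\to\infty$. In Case II, sub-Gaussianity means that $\mathrm E[\exp\{(x^\top\mathcal D)^2/C_0\}\mid T]\le2$ for every unit vector $x$.

No continuity of $f$ or $\Gamma$ is needed, and the disturbance may be heteroscedastic. The moment bound is conditional on $T$, whereas Wang *et al.* (2013) state theirs unconditionally. Assumption 4 keeps the variance of the signal bounded as $d$ and $r$ grow.

Below, $C$ and $c$ are positive constants depending only on the fixed constants above and on $J$ and $L$. Apart from a bounded non-random term, a bilinear form in $M_i$ is a sum of boundedly many products of two linear forms in $\mathcal D_i$. Hence

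$$
\mathrm E\big(|x^\top M_ix'|^{2+\iota/2}\mid T_i\big)\le(C\|x\|\|x'\|)^{2+\iota/2}.\tag{10}
$$

In the sub-Gaussian case, the $p$th absolute conditional moment is at most $p!(C\|x\|\|x'\|)^p$ for every integer $p\ge2$.

We use Bernstein's inequality for martingales in the following form. Suppose that martingale differences $\Delta_i$ satisfy $\sum_i\mathrm E_{i-1}|\Delta_i|^p\le p!\,\sigma^2h^{p-2}/2$ for all integers $p\ge2$, where $\sigma$ and $h$ are non-random and $\mathrm E_{i-1}$ is expectation given the past. Then $|\sum_i\Delta_i|\le\sigma\sqrt{2y}+hy$ with probability at least $1-2e^{-y}$.

Three lemmas come first. We then prove normality for the solution restricted to $S$, and finally show that it solves the full problem.

**Lemma 1.** *Let Assumptions 1–4 hold, let $\ell$ and $\tau$ be as in Assumption 5, and suppose that $6m\le n$ and $r\le cm$ for a sufficiently small $c$. Fix a unit vector $x\in\mathbb R^{d+1}$. Let $g=\hat Hx$ be the output of (3) on one fold, and let $\bar g=\mathrm Eg$. For non-random $w$, the following statements hold.*

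*(i) $\|\bar g-Hx\|_\infty\le CK^{-\nu}\|Hx\|_{(\nu)}$ for $\nu\in\{a,b\}$, whenever the right side is finite.*

*(ii) $\sup_t\mathrm E\|g(t)-\bar g(t)\|^2\le Cr/m$ and $\mathrm E\langle w,g-\bar g\rangle^2\le C\|w\|_2^2/n$.*

*(iii) Suppose also that the data are sub-Gaussian and $\log n\le cm$. Then $\Pr(\|g\|_\infty>C)\le e^{-cm}$, and for $1\le y\le cm$,*

$$
\Pr\big(|\langle w,g-\bar g\rangle|>C\|w\|_\infty\sqrt{y/n}\big)\le3e^{-y}.
$$

*Proof of Lemma 1.* Let $\mathcal P_k$ be the projection onto $\mathcal S_k$, let $\eta_k=\tau/n_k$, and let $G$ also denote multiplication by $G(t)$. Since $m\ge1/c$, we may assume $\eta_k\le\kappa$. The bound $\sum_{p<\ell}\varphi_p^2\le\ell^2$ gives, for every cell $I$ of level $k$,

$$
\sup_{t\in I}\|w(t)\|\le\ell\,2^{k/2}\|w1_I\|_2,\qquad w\in\mathcal S_k.\tag{11}
$$

The operator $A_k=\mathcal P_k(1-\eta_kG)\mathcal P_k$ is self-adjoint, acts on each cell separately, and has $L^2$ norm at most $1-\kappa\eta_k$. With the convention $A_k^0=\mathcal P_k$, (11) yields

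$$
\|A_k^pw\|_*\le\ell e^{-\kappa\eta_kp}\|w\|_*,\qquad p\ge0,\quad *\in\{2,\infty\}.\tag{12}
$$

In particular, the operator $A_k^{n_k}$ of a complete stage has norm at most $2^{-\ell-1}\le1/4$ in both senses.

Number the observations of the fold in the order used. Let $k(i)$ be the stage of step $i$, let $g_i$ be the value of $\hat Hx$ after that step, and put $\bar g_i=\mathrm Eg_i$ and $h=Hx$. Then

$$
g_i=g_{i-1}+\eta_{k(i)}P_{k(i)}(\cdot,T_i)\xi_i,\qquad \xi_i=\zeta_i(W_i^\top,Y_i)x-(\zeta_i\zeta_i^\top-\Sigma_v)g_{i-1}(T_i).
$$

By Assumption 2, $\mathrm E_{i-1}\{P_{k(i)}(\cdot,T_i)\xi_i\}=\mathcal P_{k(i)}G(h-g_{i-1})$.

*The mean.* Let $h_k\in\mathcal S_k$ be the projection of $h$ in the inner product $\langle\cdot,G\,\cdot\rangle$, so that $\mathcal P_kG(h-h_k)=0$. By (11), this projection has norm at most $\ell/\kappa$ with respect to $\|\cdot\|_\infty$. Taylor approximation on each cell therefore gives $\|h_k-h\|_\infty\le C2^{-k\nu}\|h\|_{(\nu)}$.

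The spaces $\mathcal S_k$ are nested, so during stage $k$,

$$
\bar g_i-h_k=A_k(\bar g_{i-1}-h_k).
$$

Let $D_k$ be the value of $\|\bar g_i-h\|_\infty$ at the end of stage $k$, with $D_{-1}=\|h\|_\infty$. By (12),

$$
D_k\le2^{-\ell-1}D_{k-1}+C2^{-k\nu}\|h\|_{(\nu)}.
$$

Since $\nu\le\ell$, induction gives $D_k\le C2^{-k\nu}\|h\|_{(\nu)}$, which proves (i). Assumption 4 gives $\|h\|_{(a\wedge b)}\le C$. Applying (12) within each stage then shows that $\max_i\|\bar g_i\|_\infty\le C$.

*The variance.* Subtracting the recursion for the mean, we find

$$
g_i-\bar g_i=A_{k(i)}(g_{i-1}-\bar g_{i-1})+\eta_{k(i)}(1-\mathrm E_{i-1})\{P_{k(i)}(\cdot,T_i)\xi_i\}.
$$

Hence, for every step $j$,

$$
\langle w,g_j-\bar g_j\rangle=\sum_{i\le j}\eta_{k(i)}(1-\mathrm E_{i-1})\{w_i(T_i)^\top\xi_i\},\qquad w_i=\mathcal P_{k(i)}A_{k(i+1)}\cdots A_{k(j)}w .\tag{13}
$$

The $w_i$ are non-random. The product defining $w_i$ consists of $(k(j)-k(i)-1)_+$ complete stages and at most two partial ones. Thus (12) gives $\|w_i\|_*\le C4^{k(i)-k(j)}\|w\|_*$. Summing over stages,

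$$
\sum_{i\le j}\eta_{k(i)}^2\|w_i\|_2^2\le\frac{C\|w\|_2^2}{n_{k(j)}},\qquad\max_{i\le j}\eta_{k(i)}\|w_i\|_\infty\le\frac{C\|w\|_\infty}{n_{k(j)}}.\tag{14}
$$

Put $\Upsilon_j=\max_{i\le j}\sup_t\mathrm E\|g_i(t)-\bar g_i(t)\|^2$, so that $\Upsilon_0=0$. Observation $i$ is independent of $g_{i-1}$. Therefore (10), (13) and (14) imply

$$
\mathrm E\langle w,g_j-\bar g_j\rangle^2\le C(1+\Upsilon_{j-1})\|w\|_2^2/n_{k(j)} .
$$

Take $w$ to be $P_{k(j)}(\cdot,t)$ times a coordinate vector. Then the inner product is a coordinate of $g_j(t)-\bar g_j(t)$, and $\|w\|_2^2\le\ell^22^{k(j)}$. Summing over the $r$ coordinates gives

$$
\Upsilon_j\le C_1(r/m)(1+\Upsilon_{j-1}).
$$

If $C_1r/m\le1/2$, induction yields $\Upsilon_j\le2C_1r/m\le1$. Since $n_{k_n}=mK>n/12$, part (ii) follows.

*The tails.* Let $\mathcal A_i$ be the event that $\|g_{i'}-\bar g_{i'}\|_\infty\le1$ for all $i'\le i$. Multiply the $i$th term of (13) by the indicator of $\mathcal A_{i-1}$, and call the resulting sum $\mathcal M_j(w)$. It coincides with (13) on $\mathcal A_{j-1}$. On $\mathcal A_{i-1}$ we have

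$$
\mathrm E_{i-1}|w_i(T_i)^\top\xi_i|^p\le p!\,C^p\|w_i\|_2^2\|w_i\|_\infty^{p-2}.
$$

By (14) and Bernstein's inequality, with probability at least $1-2e^{-y}$,

$$
|\mathcal M_j(w)|\le C\Big\{\|w\|_2\sqrt{y/n_{k(j)}}+\|w\|_\infty\,y/n_{k(j)}\Big\}.
$$

For each cell of level $k=k(j)$, consider the functions $w\in\mathcal S_k$ supported on that cell with $\|w\|_2=2^{k/2}$. They form a sphere in dimension $r\ell$. Take a net of this sphere with mesh half its radius and at most $5^{r\ell}$ points. Each point has $\|w\|_\infty\le\ell2^k$, and $n_k=m2^k$. Thus, for a constant $c'>0$,

$$
\Pr\{|\mathcal M_j(w)|>1/(2\ell)\}\le2e^{-c'm}.
$$

If $j$ is the first step at which $\mathcal A_j$ fails, (11) forces $|\mathcal M_j(w)|>1/(2\ell)$ at some net point. The probability of any failure is therefore at most $2nK5^{r\ell}e^{-c'm}$, which is at most $e^{-cm}$ for small $c$. This proves the first claim in (iii). The bound for $\mathcal M_j(w)$ at the final step proves the second. □

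Put $\bar\Delta=\mathrm E\hat H-H$, $\tilde Q=n^{-1}\sum_iN_i$ and $\omega_n=r/m+K^{-2(a\wedge b)}$.

**Lemma 2.** *Under the conditions of Lemma 1, the following statements hold for non-random unit vectors $x,x'\in\mathbb R^{d+1}$.*

*(i) $x^\top(\mathrm E\hat Q-Q)x'=\langle\bar\Delta x,G\bar\Delta x'\rangle$.*

*(ii) $\mathrm E\{x^\top(\hat N_i-N_i)x'\}^2\le C\omega_n$ and $\operatorname{Var}\{x^\top(\hat Q-\tilde Q)x'\}\le C\omega_n/n$. In particular, $\operatorname{Var}(x^\top\hat Qx')\le C/n$.*

*(iii) Under the additional conditions of Lemma 1(iii), for $1\le y\le cm$,*

$$
\Pr\big\{|x^\top(\hat Q-\mathrm E\hat Q)x'|>C\sqrt{y/n}\big\}\le Ce^{-y}.
$$

*Proof of Lemma 2.* It suffices to treat the average of $\hat N_i$ over one fold. Let $\Delta'$ and $\Delta''$ be the errors $\hat H-H$ from the other two folds. They are independent of each other and of the fold being averaged. Let $\mathcal F$ be the $\sigma$-field generated by those two folds.

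The last $r$ rows of $\mathrm E(M_i\mid T_i)\Lambda(T_i)$ vanish by the definition of $H$. Since $M_i$ is symmetric,

$$
\mathrm E(x^\top\hat N_ix'\mid\mathcal F)=x^\top Qx'+\langle\Delta'x,G\Delta''x'\rangle .
$$

Taking expectations proves (i).

Next, $\hat N_i-N_i=(\Lambda'-\Lambda)^\top M_i\Lambda''+\Lambda^\top M_i(\Lambda''-\Lambda)$, with all functions evaluated at $T_i$. By (10), independence and Lemma 1,

$$
\mathrm E\{x^\top(\hat N_i-N_i)x'\}^2\le C\sup_t\big\{\mathrm E\|\Delta'(t)x\|^2\,\mathrm E\|\Lambda''(t)x'\|^2+\mathrm E\|\Delta''(t)x'\|^2\big\}\le C\omega_n .
$$

The summands are independent given $\mathcal F$. Hence the expected conditional variance of the fold average of $x^\top(\hat N_i-N_i)x'$ is at most $C\omega_n/n$. Its conditional mean, after centring, is

$$
\langle(\Delta'-\bar\Delta)x,\ G\Delta''x'\rangle+\langle G\bar\Delta x,\ (\Delta''-\bar\Delta)x'\rangle .
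$$

Apply Lemma 1(ii) to each term, conditionally on $\Delta''$ for the first. The second moment of the sum is at most $Cn^{-1}(\mathrm E\|\Delta''x'\|_2^2+\|\bar\Delta x\|_2^2)\le C\omega_n/n$. This proves (ii).

For (iii), both $\|\Delta'x\|_\infty$ and $\|\Delta''x'\|_\infty$ are at most $C$ outside an event of probability $2e^{-cm}$. When they are, Bernstein's inequality given $\mathcal F$ bounds the deviation of the fold average of $x^\top\hat N_ix'$ from its conditional mean. The two terms of the last display are bounded by Lemma 1(iii), the first conditionally on $\Delta''$ on the event $\|\Delta''x'\|_\infty\le C$. □

Let $\bar B=\mathrm E\hat B$, $\mathcal E=\hat B-\bar B$, $\hat\Psi=\hat c-\hat B\beta_0$ and $\theta_0=(-\beta_0^\top,1)^\top$. The first $d$ entries of $\hat Q\theta_0$, $N_i\theta_0$ and $Q\theta_0$ are $\hat\Psi$, $\psi_i$ and $0$, respectively. Also $H\theta_0=\alpha$ and $H(u^\top,0)^\top=\Pi u$. Lemmas 1(i) and 2(i) therefore give

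$$
\|\bar B-B\|\le CK^{-2b},\qquad\|\mathrm E\hat\Psi\|\le CK^{-(a+b)}.\tag{15}
$$

Under Assumption 5 we have $\omega_n\to0$. Since $K>n/(12m)$, we also have $K^{-(a+b)}=o(n^{-1/2})$. In what follows, write $z^A=\hat c-\hat B\hat\beta^A$, which vanishes on $A$.

**Lemma 3.** *Under Assumptions 1–6, the following statements hold.*

*(i) $\max_{|A|\le C_*s}\|(\hat B-B)_{AA}\|=o_P(1)$ for every fixed $C_*$. In Case I, $\|\hat B-B\|=o_P(1)$.*

*(ii) $\|\hat\beta^S-\beta_0\|=O_P(\sqrt{s/n})$ and $|\hat\beta^S-\beta_0|_\infty+|z^S|_\infty=O_P(\rho_n)$.*

*(iii) For non-random unit vectors $v\in\mathbb R^s$,*

$$
v^\top(\hat\beta^S-\beta_0)_S=\frac1n\sum_{i=1}^nv^\top B_{SS}^{-1}(\psi_i)_S+o_P(n^{-1/2}).
$$

*Proof of Lemma 3.* In Case I, $\mathrm E\|\mathcal E\|_F^2\le Cd^2/n\to0$, where $\|\cdot\|_F$ is the Frobenius norm. In Case II, apply Lemma 2(iii) with $y=cm$ to a $1/4$-net of the unit sphere of each $\mathbb R^A$. The logarithm of the total number of points is $O(s\log(ed))=o(m)$, and the resulting bound is $C\sqrt{m/n}\to0$. Together with (15), this proves (i).

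Let $\delta=\hat\beta^S-\beta_0$. We have $\delta_S=\hat B_{SS}^{-1}\hat\Psi_S$ and $\mathrm E\|\hat\Psi_S\|^2\le Cs/n$, so $\|\delta\|=O_P(\sqrt{s/n})$. Moreover,

$$
\bar B\delta+z^S=\hat\Psi-\mathcal E\delta.\tag{16}
$$

Regard vectors indexed by $S$ as elements of $\mathbb R^d$, and let $e_j$ be the $j$th coordinate vector. Put $u_j=\bar B_{SS}^{-1}e_j$ for $j\in S$, and $u_j=e_j-\bar B_{SS}^{-1}\bar B_{Sj}$ for $j\notin S$. These vectors are non-random and bounded in norm. The inner product of $u_j$ with the left side of (16) is $\delta_j$ for $j\in S$ and $z_j^S$ for $j\notin S$. For the right side, we have

$$
\max_j|u_j^\top\hat\Psi|=O_P(\rho_n),\qquad\max_j\|(\mathcal Eu_j)_S\|=O_P(\sqrt s\,\rho_n).
$$

In Case I, these bounds follow from (15) and Lemma 2(ii) by summing second moments. In Case II, they follow from (15), Lemma 2(iii) with $y$ a large multiple of $\log(ed)$, and a union bound. Thus $\max_j|u_j^\top\mathcal E\delta|=O_P(\rho_ns/\sqrt n)=o_P(\rho_n)$, which proves (ii).

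Finally, multiply (16) by $u=\bar B_{SS}^{-1}v$. Lemma 2(ii) gives $\|(\mathcal Eu)_S\|=O_P(\sqrt{s/n})$, and so

$$
v^\top\delta_S=u^\top\hat\Psi+O_P(s/n)=\frac1n\sum_iu^\top\psi_i+O_P\big(\sqrt{\omega_n/n}+K^{-(a+b)}+s/n\big).
$$

The remainder is $o_P(n^{-1/2})$. Since $\mathrm E\psi=0$, $\|F\|\le C$ and $\|u-B_{SS}^{-1}v\|\to0$, we may replace $u$ by $B_{SS}^{-1}v$. □

*Proof of Theorem 1: asymptotic normality.* Put $\hat w_j=|\hat\beta_j^*|^{-\gamma}$. Let $\check\beta$ vanish outside $S$, with

$$
\check\beta_S=(\hat\beta^S)_S-\frac{\lambda_n}{2n}\hat B_{SS}^{-1}\big(\hat w_j\operatorname{sgn}\beta_{j0}\big)_{j\in S}.
$$

By (6), (7) and Lemma 3(i),

$$
\|\check\beta-\hat\beta^S\|=O_P\big\{\lambda_n\sqrt s/(n\beta_{\min}^\gamma)\big\}=o_P(n^{-1/2}).\tag{17}
$$

Hence $\check\beta$ has the expansion in Lemma 3(iii). The summands there have bounded moments of order $2+\iota/2$ by (10), and $\sigma_n^2\ge\kappa^3$. Lyapunov's theorem gives (b) for $\check\beta$. The next part shows that $\Pr(\hat\beta=\check\beta)\to1$. □

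*Proof of Theorem 1: sparsity.* Let $A$ be the support of $\hat\beta^*$. With probability tending to one, $A$ contains $S$ and the eigenvalues of $\hat B_{AA}$ lie in $[\kappa/2,2/\kappa]$. Problem (5) is then strictly convex, so it suffices to verify its optimality conditions at $\check\beta$.

Lemma 3(ii) and (17) give $|\check\beta-\beta_0|_\infty=O_P(\rho_n)=o_P(\beta_{\min})$. Thus $\check\beta$ and $\beta_0$ have the same signs with probability tending to one. On that event, for $j\in S$,

$$
(\hat c-\hat B\check\beta)_j=\lambda_n\hat w_j\operatorname{sgn}(\check\beta_j)/(2n),
$$

as required. Uniformly in $j\in A\setminus S$,

$$
|(\hat c-\hat B\check\beta)_j|\le|z^S|_\infty+\|\hat B_{AA}\|\,\|\check\beta-\hat\beta^S\|=O_P(\rho_n).
$$

By (6) and (7), $\min_{j\notin S}\lambda_n\hat w_j/(n\rho_n)\to\infty$ in probability. The remaining conditions $|(\hat c-\hat B\check\beta)_j|\le\lambda_n\hat w_j/(2n)$ therefore hold with probability tending to one. □

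*Proof of Theorem 1: standard errors.* Put $\hat u=\hat B_{SS}^{-1}v$, $u=\bar B_{SS}^{-1}v$ and $\hat\theta=(-\hat\beta^\top,1)^\top$, padding with zeros where necessary. The variance estimate is $n^{-1}\sum_i(\hat u^\top\hat N_i\hat\theta)^2$. On the event in (a), both $\hat u-u=-\hat B_{SS}^{-1}\mathcal E_{SS}u$ and $\hat\theta-\theta_0$ are supported on $S$ and have norm $O_P(\sqrt{s/n})$.

By (10) and Lemma 2(ii), the averages of $\|(\hat N_i\theta_0)_S\|^2$ and $\|(\hat N_i^\top u)_S\|^2$ are $O_P(s)$, and that of $\|(\hat N_i)_{SS}\|_F^2$ is $O_P(s^2)$. Expanding the bilinear form gives

$$
\frac1n\sum_i(\hat u^\top\hat N_i\hat\theta-u^\top\psi_i)^2=O_P(s^2/n+s^4/n^2+\omega_n)=o_P(1).
$$

The variables $(u^\top\psi_i)^2$ are uniformly integrable and have mean $\sigma_n^2+o(1)$. The law of large numbers completes the proof. □

*Proof of Proposition 1.* The first assertion follows from Lemma 3(i) and $\mathrm E\|\hat\Psi\|^2\le Cd/n$.

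For the second, put $\kappa_1=\kappa/2$ and $\kappa_2=2/\kappa$. For any fixed $C_*$ and $c_*\in(0,1)$, Lemma 3 shows that the following hold with probability tending to one:

- the eigenvalues of $\hat B_{AA}$ lie in $[\kappa_1,\kappa_2]$ whenever $|A|\le C_*s$;
- $|z^S|_\infty\le c_*\mu_n$, $\min_{j\in S}|\hat\beta_j^S|\ge\mu_n/c_*$ and $\|\hat\beta^S\|\le2C_0$.

We work on this event. Call $A$ small if $|A|\le(C_*-1)s$. For such a set, let $\delta=\hat\beta^A-\hat\beta^S$, $p=|A\setminus S|$ and $q=|S\setminus A|$. Then

$$
\mathcal R(A)-\mathcal R(S)=\delta^\top\hat B\delta-2\delta^\top z^S\ge\kappa_1\|\delta\|^2-2c_*\mu_n\sqrt p\,\|\delta\|\ge-pc_*^2\mu_n^2/\kappa_1 .
$$

Write $\mathcal C_\mu(A)=\mathcal R(A)-\mathcal R(S)+\mu^2|A|$. For $c_*$ sufficiently small and $\mu\ge\mu_n$, it follows that

$$
\mathcal C_\mu(A)\ge\mu^2|A|/2.\tag{18}
$$

Suppose that Step 2 stops at a small set $A$. Adding $j$ lowers $\mathcal R$ by at least $(z_j^A)^2/\kappa_2$, and deleting $j$ raises it by at most $\kappa_2(\hat\beta_j^A)^2$. Hence $|z^A|_\infty^2\le3\kappa_2\mu^2/2$, and $(\hat\beta_j^A)^2\ge\mu^2/(2\kappa_2)$ for $j\in A$. The latter bound gives $\mu\sqrt p\le\sqrt{2\kappa_2}\|\delta\|$. From $\delta^\top\hat B\delta=\delta^\top(z^S-z^A)$ we obtain

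$$
\kappa_1\|\delta\|\le c_*\mu\sqrt p+\mu\sqrt{3\kappa_2q/2}.
$$

For $c_*$ sufficiently small, the first term on the right can be absorbed into the left side. Therefore

$$
\|\delta\|\le C_2\mu\sqrt q,\qquad p\le2\kappa_2C_2^2q,\qquad\mathcal C_\mu(A)\le C_3s\mu^2,\tag{19}
$$

where $C_2$ and $C_3$ do not depend on $C_*$ or $c_*$. Enlarge $C_3$ so that $\mathcal C_\mu(\emptyset)\le4\kappa_2C_0^2\le C_3$, and take $C_*=8C_3+2$.

We now argue by induction over the moves. Each pass through Step 2 starts with $\mathcal C_\mu\le4C_3s\mu^2$, by (19) for the preceding pass or because $\mu\ge1$ in the first pass. The criterion then decreases. By (18), any small set visited has at most $8C_3s$ elements, so the next set visited is also small. Each pass makes at most $8C_3s$ moves, and there are $O(\log n)$ passes.

At the end, $\|\delta\|\ge\sqrt q\,\mu_n/c_*$. If $c_*<1/C_2$, then (19) forces $q=0$ and hence $p=0$. The output is thus $\hat\beta^S$, which satisfies (6) by Lemma 3(ii). □

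## B Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* We compare two mixtures of models, as in the semiparametric lower bounds of Robins *et al.* (2009). Gaussian priors allow a direct calculation of the divergence. Passing to a subsequence in (i), we may assume that $r/r_n^*$ is bounded away from zero. Once $Z$ is observed, $\zeta$ carries no further information and may be ignored.

*The two priors.* Put $\chi=\alpha+(\beta-1)\pi$. Then

$$
W=Z^\top\pi(T)+(e+U),\qquad Y-W=Z^\top\chi(T)+\{(\beta-1)e+\varepsilon-U\}.
$$

Let $\Omega$ be the covariance matrix of the two noise terms, and let $\Omega^0$ be its value at $\beta=\sigma_e^2=\sigma^2=1$. Every symmetric $\Omega$ near $\Omega^0$ arises from parameters near this point, with

$$
\beta=1+\frac{\Omega_{12}+\sigma_u^2}{\Omega_{11}-\sigma_u^2}.\tag{20}
$$

Define

$$
\Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad v_0=\Omega^0_{11}\Omega^0_{22}+(\Omega^0_{12})^2,\qquad D=\Omega^0\,\Xi\,\Omega^0/v_0 .
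$$

Then $D_{12}=1$ and $\operatorname{tr}[\{(\Omega^0)^{-1}D\}^2]=2/v_0$. Fix $x\ge0$ and $y>0$, and let $\Omega^1=\Omega^0+(xD+y\Xi)/\sqrt n$. By (20), the slopes corresponding to $\Omega^0$ and $\Omega^1$ are $1$ and $1+(x+y+o(1))/\sqrt n$.

Choose an infinitely differentiable $\phi$ supported on $[-1,1]$ with $\sum_{k\in\mathbb Z}\phi^2(u-k)=1$. For a small constant $c_0>0$, let $K=\lfloor(c_0^2\sqrt n/y)^{1/(a+b)}\rfloor$ and $\phi_k(t)=\phi(Kt-k)$. Under prior $h\in\{0,1\}$, set $\Omega=\Omega^h$ and

$$
\pi=c_0K^{-b}\sum_{k=0}^K\phi_k\vartheta_k,\qquad\chi=c_0K^{-a}\sum_{k=0}^K\phi_k\vartheta_k',\qquad \vartheta_k,\vartheta_k'\in\mathbb R^r .
$$

The pairs of coordinates $(\vartheta_{kl},\vartheta'_{kl})$ are independent centred bivariate normal, with variances $1/r$ and correlation $-hyK^{a+b}/(c_0^2\sqrt n)\in[-1,0]$.

With prior probability at least $1-2(K+1)e^{-r/2}\to1$, all of these vectors have norm at most 2. On that event,

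$$
\|\pi\|_{(b)}+\|\chi\|_{(a)}\le Cc_0,\qquad|\beta-1|\,\|\pi\|_{(a)}=O(n^{-1/2}K^{a-b})=o(1).
$$

For small $c_0$, both priors therefore give $\mathcal G_n$ probability tending to one. On the same event $\|\pi\|_\infty+\|\alpha\|_\infty\to0$, so $F/B^2\to v_0$ uniformly.

*The divergence.* Let $\bar P_h$ be the mixture law of the sample under prior $h$. Given all $(Z_i,T_i)$, the observations $(W_i,Y_i-W_i)$ are jointly centred Gaussian with covariance

$$
\mathcal V_h=\Omega^h\otimes I_n+\Theta^h\otimes R,\qquad R_{ii'}=\frac{Z_i^\top Z_{i'}}r\sum_k\phi_k(T_i)\phi_k(T_{i'}).
$$

Here $\Theta^0=c_0^2\operatorname{diag}(K^{-2b},K^{-2a})$ and $\Theta^1=\Theta^0-y\Xi/\sqrt n$. Both matrices are positive semidefinite, as is $R$. Hence $\mathcal V_h\succeq(1-o(1))\,\Omega^0\otimes I_n$ with a non-random $o(1)$, and

$$
\mathcal V_1-\mathcal V_0=n^{-1/2}\{xD\otimes I_n+y\,\Xi\otimes(I_n-R)\}.
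$$

With $\mathcal V_u=(1-u)\mathcal V_0+u\mathcal V_1$, the conditional Kullback–Leibler divergence equals

$$
\frac12\int_0^1(1-u)\operatorname{tr}\big[\{\mathcal V_u^{-1}(\mathcal V_1-\mathcal V_0)\}^2\big]du\le\frac{1+o(1)}4\operatorname{tr}\big[\{(\Omega^0\otimes I_n)^{-1}(\mathcal V_1-\mathcal V_0)\}^2\big].
$$

We have $\mathrm E\operatorname{tr}(I_n-R)=0$, so the term in $xy$ has mean zero. The sum $\sum_k\phi_k(t)\phi_k(t')$ is at most one in absolute value and vanishes for $|t-t'|\ge2/K$. Consequently $\mathrm E\|I_n-R\|_F^2\le2n/r+4n^2/(rK)$. Averaging over $(Z_i,T_i)$, and using $r\to\infty$ and $n/K\asymp r_n^*$, we obtain

$$
\mathrm{KL}(\bar P_1,\bar P_0)\le\frac{x^2}{2v_0}+C_y\frac{r_n^*}{r}+o(1),\tag{21}
$$

where $C_y$ does not depend on $x$ or $n$.

*Part (i).* Take $y=1$ and suppose that (8) holds. Then $\sqrt n(\tilde\beta-1)$ converges in law to $N(0,v_0)$ under $\bar P_0$ and to $N(x+1,v_0)$ under $\bar P_1$. The divergence cannot increase when the sample is replaced by a statistic, and it is lower semicontinuous under weak convergence. Thus (21) gives

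$$
\frac{(x+1)^2}{2v_0}\le\frac{x^2}{2v_0}+C
$$

for every $x\ge0$, with $C$ free of $x$. This is false for large $x$.

*Part (ii).* Take $x=0$ and $y=3z$. By (21) and Pinsker's inequality, the total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero. The two slopes eventually differ by more than $2z/\sqrt n$. For any estimator, the two mixture probabilities of an error exceeding $z/\sqrt n$ therefore sum to at least $1-o(1)$. The claim follows because both priors concentrate on $\mathcal G_n$. □

*Proof of Proposition 2(i).* Put $\tilde Y=Y-X\beta_0=Z+\varepsilon$. Both $X$ and $\tilde Y$ have regression coefficient 1 on $Z$. By the uniform consistency of the corrected local linear smoother (Wang *et al.*, 2013, equation (12)), both have fitted values $\zeta_i\{1+o_P(1)\}$, uniformly in $i$. Hence

$$
\hat\beta_{\rm MLS}-\beta_0\xrightarrow{P}\frac{\mathrm E\{(e-V)(\varepsilon-V)\}}{\mathrm E(e-V)^2}=\frac12 .
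$$

The ALASSO penalty moves the minimizer by $O_P(\lambda_n/n)=o_P(1)$. □

*Proof of Proposition 2(ii).* Choose a basis $\phi$ of the scalar piecewise polynomials that is orthonormal for the empirical law of $T$. Let $\mathbf D$ have rows $\phi(T_i)^\top\otimes\zeta_i^\top$. It has $p=rK\ell$ columns. Put $\hat G=\mathbf D^\top\mathbf D/n$.

First take the basis cell by cell, so that $\hat G$ has $K$ diagonal blocks of size $r\ell$. Since $n/(K\log n)\to\infty$, Bernstein's inequality for the Gram matrices of the cells shows that, with probability tending to one, the basis exists and is bounded by $C\sqrt K$. Given the $T_i$, the quadratic form of a block at a unit vector is a weighted sum of independent $\chi_1^2$ variables. The weights sum to 2 and are at most $CK/n$. Bernstein's inequality on a net of $9^{r\ell}$ points per block gives $\|\hat G-2I\|=o_P(1)$.

Now rotate the basis so that its first function is the constant 1. The first column of $\mathbf D$ then has entries $\zeta_i^{(1)}$. Let $\mathbf X$ and $\tilde{\mathbf Y}$ have entries $X_i$ and $\tilde Y_i=Y_i-X_i\beta_0$. Profiling out $g$ gives

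$$
\hat\beta_{\rm BC}-\beta_0=\frac{\mathbf X^\top\mathbf A\tilde{\mathbf Y}}{\mathbf X^\top\mathbf A\mathbf X},\qquad\mathbf A=I_n-\mathbf D(\hat G-I)^{-1}\mathbf D^\top/n,
$$

provided that the denominator is positive. We have

$$
\|\mathbf A\|=O_P(1),\qquad\operatorname{tr}\mathbf A=n-2p\{1+o_P(1)\},\qquad\mathbf D^\top\mathbf A\mathbf D/n=-I-(\hat G-I)^{-1}.
$$

Given all $(\zeta_i,T_i)$, the pairs $(X_i,\tilde Y_i)$ are independent Gaussian, with means $\zeta_i^{(1)}/2$, variances $3/2$ and covariance $1/2$. Both quadratic forms, divided by $n$, thus have conditional variance $O_P(1/n)$. Computing their conditional means gives $\mathbf X^\top\mathbf A\mathbf X/n\to1$ in probability and

$$
\frac{\mathbf X^\top\mathbf A\tilde{\mathbf Y}}n=\frac{1-[(\hat G-I)^{-1}]_{11}}4-\frac pn\{1+o_P(1)\}+O_P(n^{-1/2}).
$$

When $\hat G-I$ is positive definite, $[(\hat G-I)^{-1}]_{11}\ge1/(\hat G_{11}-1)=1+O_P(n^{-1/2})$. The right side is therefore at most $-(p/n)\{1+o_P(1)\}+O_P(n^{-1/2})$. Since $p/\sqrt n\to\infty$, the result follows. □
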